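# Tail Thresholds for the Quadratic Barrier in Misspecified Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

In misspecified phase retrieval (MPR) one estimates an $s$-sparse unit vector $\beta^*\in\mathbb R^d$ from $n$ observations of $Y=f(X^\top\beta^*,\varepsilon)$ with $f$ unknown. For Gaussian $X$, Neykov, Wang and Liu attain the rate $\sqrt{s\log d/n}$ in polynomial time once $n\gtrsim s^2\log d$, and conjecture that this sample size is necessary. We locate the limits of this barrier when the entries of $X$ are i.i.d. from a known smooth, symmetric, unimodal density with unit variance and regular tails.

For every MPR model, the same rate is attained in polynomial time once $n\gtrsim s^2\log d/\mathbb E\min(X_1^4,s^2)$. A low-degree lower bound matches this over the class when $s\le d^{1/2-\alpha}$. For the three basic phase retrieval models with Gaussian noise, tail index $\nu$ and $d=s^\delta$, we find an explicit discontinuous boundary $\delta_*(\nu)$. If $2<\delta<\delta_*$, then $s^{2-c}$ samples suffice in polynomial time. If $\delta>\delta_*$, low-degree tests need $s^{2-o(1)}$ samples. For Student's design with five degrees of freedom the boundary is $d=s^3$. The lower bounds concern a restricted class of tests, not all efficient algorithms.

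## 1 Introduction

Consider $n$ independent observations from the single index model
$$Y=f(X^\top\beta^*,\varepsilon),\qquad \|\beta^*\|_2=1,\quad\|\beta^*\|_0\le s,\tag{1.1}$$
where $\varepsilon$ is independent of $X$. Neykov, Wang and Liu [1] take $X\sim\mathcal N(0,I_d)$ and call (1.1) an MPR model when $\mathrm{Cov}(Y,(X^\top\beta^*)^2)>0$. They compute a pilot direction and refine it by a sparse regression. The resulting error is $O(\sqrt{s\log d/n})$, but the pilot needs
$$n\gtrsim s^2\log d.\tag{1.2}$$
They conjecture that every efficient method needs (1.2) in three basic models, and ask which links and noise laws allow fewer samples.

We show that the answer also depends on the tails of the design, even for a fixed distribution with independent, symmetric, unit-variance entries. An entry of size $\sqrt s$ in a relevant column moves the index by a constant, and so leaves a trace in the response. The question is how many such entries an algorithm needs. Very few can suffice, because the refinement idea of [1] works from a pilot whose correlation with $\beta^*$ is only slightly above $s^{-1/2}$.

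**Contributions.** We work with the known *regular* designs of Definition 2.1, which include the Gaussian, logistic and Student laws. Put
$$M(s)=\mathbb E\min(X_1^4,s^2).\tag{1.3}$$

First, we give a polynomial-time estimator that attains the rate $\sqrt{s\log d/n}$ in every MPR model once $n\gtrsim s^2\log d/M(s)$ (Theorem 3.2). For bounded even links with Gaussian noise and $s\le d^{1/2-\alpha}$, we prove a matching lower bound against low-degree tests (Theorem 4.2). In this sense, (1.2) is the right condition for the MPR class exactly when the design has a finite fourth moment. For Student's law with $\nu\in(2,4)$ degrees of freedom, the threshold is $s^{\nu/2}\log d$.

Second, the three models named in the conjecture can be solved with fewer samples even when the fourth moment is finite. Suppose the noise is Gaussian, the design has tail index $\nu$, and $d=\lfloor s^\delta\rfloor$ with $\delta>2$. For $4<\nu<6$, let $m$ be the largest integer with $m(\nu-4)<2$, and define
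$$\delta_*(\nu)=2+m+\frac{(m-1)\,(2-m(\nu-4))}{2m\nu}.\tag{1.4}$$
Set $\delta_*=\infty$ for $\nu\le4$ and $\delta_*=2$ for $\nu\ge6$. Some values are:

| $\nu$ | $(2,4]$ | $[14/3,5)$ | $[5,6)$ | $[6,\infty)$ |
|---|---|---|---|---|
| $\delta_*(\nu)$ | $\infty$ | $4+\frac{5-\nu}{2\nu}$ | $3$ | $2$ |

If $\delta<\delta_*$, every $s$-sparse signal can be estimated in polynomial time from $s^{2-c}$ samples (Theorem 3.3). If $\delta>\delta_*$, low-degree tests fail with $s^{2-\alpha}$ samples, for every $\alpha>0$ and every even link (Theorem 4.3).

**Related Work.** Condition (1.2) already appears in Cai, Li and Ma [2]. For Gaussian designs its necessity is supported by statistical query bounds [3, 4], low-degree bounds [5], and reductions at low signal-to-noise ratio [6, 7].

The closest work on non-Gaussian designs is by Yang, Balasubramanian and Liu [8]. They treat known product densities through the second-order Stein identity (see also [9]), and we use their moment condition and moment matrix. Their error bound is of order $s\sqrt{\log d/n}$, so it still requires (1.2).

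The barrier is known to be avoidable for signals with a large coordinate [10], and our coordinate pilots come from that idea. It is also avoidable with specially constructed measurements [11, 12]. In linear compressed sensing, Li and Zhang [13] exploit stable designs of infinite variance. We know of no earlier polynomially subquadratic guarantee covering all sparse signals under a Student design when $s$ is polynomially smaller than $\sqrt d$.

Our first screening rule is a truncated, multiscale form of diagonal thresholding [14]. The lower bounds use coordinate degree [15, 16] and the conditioning method of [17, 18]. The density estimate in Lemma B.2 follows the classical one-large-jump argument [19].

**Notation.** We write $Z=X^\top\beta^*$, $S=\mathrm{supp}(\beta^*)$ and $\langle y\rangle=1+|y|$. The $n\times d$ design matrix is $\mathbf X$, its columns indexed by $U$ form $\mathbf X_U$, and $\mathbf Y$ is the response vector. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. Positive constants $c,C$ may change between lines. They may depend on the design density and on fixed model parameters, but never on $n,s,d,\beta^*$.

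**Organization.** Section 2 defines the models. Section 3 gives the estimators and their guarantees, and §4 gives the lower bounds. Section 5 discusses what remains open. Proofs are in the appendices.

## 2 MPR Models with Regular Designs

**Definition 2.1** (Regular design). The design is *regular* if the entries of $X$ are i.i.d. with a density $p=e^{-V}$, $V\in C^3(\mathbb R)$, such that:

1. $p$ is even, non-increasing on $[0,\infty)$, and has variance one;
2. $V''$ and $V'''$ are bounded, and $V'(X_1)$ is sub-Gaussian;
3. $\mathbb P(|X_1|>2x)\le\frac12\mathbb P(|X_1|>x)$ for all large $x$.

It has *tail index* $\nu>2$ if $x^{1+\nu}p(x)$ has a finite positive limit as $x\to\infty$.

The standardized Student law with $\nu$ degrees of freedom is regular with tail index $\nu$. Define the second-order score
$$H(X)=\xi\xi^\top-\mathrm{diag}\big(V''(X_1),\dots,V''(X_d)\big),\qquad \xi_j=V'(X_j).\tag{2.1}$$

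**Definition 2.2** (MPR model). Model (1.1) with a regular design is an *MPR model* with constants $\kappa,K>0$ if
$$c_0:=\mathbb E[Y\,\beta^{*\top}H(X)\beta^*]\ge\kappa,\qquad\mathbb EY^2\le K^2.\tag{2.2}$$

For the Gaussian design $c_0=\mathrm{Cov}(Y,Z^2)$, so this class contains the one in [1]. The next result shows that increasing links of $|Z|$ remain in the class under all regular designs.

**Proposition 2.3.** Let $\varphi(z)=\mathbb Ef(z,\varepsilon)$ be bounded, even and Lipschitz, with a continuous positive derivative on $(0,\infty)$. Then $c_0$ is bounded below by a positive constant depending only on $\varphi$ and $p$.

The three models in the conjecture of [1] are
$$Y=Z^2+\varepsilon,\quad(2.3)\qquad\quad Y=|Z|+\varepsilon,\quad(2.4)\qquad\quad Y=|Z+\varepsilon|.\quad(2.5)$$
We take $\varepsilon\sim\mathcal N(0,\sigma^2)$ with fixed $\sigma\ge0$. In each model the response $\arctan Y$ satisfies Proposition 2.3. This is immediate for (2.3), for (2.4), and when $\sigma=0$. For (2.5) with noise density $\phi_\sigma$ and $z>0$,
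$$\varphi'(z)=\int_0^\infty\frac{\phi_\sigma(u-z)-\phi_\sigma(u+z)}{1+u^2}\,du>0.$$

**Remark 2.4.** Every MPR model reduces to one with $|Y|\le1$. Indeed, $\beta^{*\top}H\beta^*$ has bounded fourth moment. By Hölder's inequality, clipping $Y$ at $\pm B$ changes $c_0$ by at most $CK(K/B)^{1/2}$. We clip at a large constant $B$ and divide by $B$.

## 3 Agnostic Estimation from Large Entries

In this section we write the sample size as $5n$ and split the data into five equal blocks, numbered $0,\dots,4$. This only affects constants. Responses are made bounded by Remark 2.4, or by $\frac2\pi\arctan$ in models (2.3)–(2.5).

Let $\widehat\Sigma_r$ be the average of $Y_iH(X_i)$ over block $r$. Its mean is $c_0\beta^*\beta^{*\top}$ (Lemma B.1). For a vector $z$, let $\mathcal T(z)$ be obtained by soft thresholding at $\lambda=C\sqrt{\log d/n}$ and normalizing to unit length. If thresholding gives zero, let $\mathcal T(z)=e_1$. The map $v\mapsto\mathcal T(\widehat\Sigma_rv)$ plays the role of the second step of [1].

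**Algorithm 1** (Refinement). *Input:* a set $J\subseteq[d]$ computed from block 0.

1. Let $v_0$ be a leading unit eigenvector of $(\widehat\Sigma_1)_{JJ}$, padded with zeros (omit it if $J=\emptyset$). Let $v_j=e_j$ for $j\in[d]$.
2. Compute $u_j=\mathcal T(\widehat\Sigma_2v_j)$ for each $j$.
3. Let $\widehat u$ maximize $u^\top\widehat\Sigma_3u$ among these vectors.
4. Return $\widehat\beta=\mathcal T(\widehat\Sigma_4\widehat u)$.

We give two ways of choosing $J$. The first works for every MPR link. For $T\ge1$ put
$$\psi_T(x)=\big(x^2-\mathbb E[X_1^2\mid|X_1|\le T]\big)1\{|x|\le T\},\qquad \mathsf v_T=\mathbb E\psi_T(X_1)^2.$$

**Algorithm 2** (Moment screening). Put $j$ in $J$ if, for some $T\in\{1,2,4,\dots\}$ with $T\le\sqrt d$,
$$\frac1n\sum_{i\in\text{block }0}Y_i\psi_T(X_{ij})>\lambda_T:=C\Big(\sqrt{\frac{\mathsf v_T\log d}n}+\frac{T^2\log d}n\Big).$$

The second uses the fact that models (2.3)–(2.5) reveal the size of a very large index. From the original response define $R=\sqrt{\max(Y,0)}$ in (2.3), and $R=Y$ in the other two models. Then
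$$\big|R-|Z|\big|\le1+|\varepsilon|.\tag{3.1}$$

**Algorithm 3** (Match screening). *Parameters:* an integer $m\ge1$ and $\tau,\eta>0$.

1. Use $n_0=\lceil s^{2-\eta}\rceil$ rows of block 0. Put $x_1=s^{1/2+\tau}$, and let $\mathcal B$ be the set of multiples of $1/x_1$ in $[\frac12s^{-1/2},\,2s^{\eta-1/2}]$.
2. Call row $i$ a *$(j,b)$-match* if $x_1\le|X_{ij}|\le2x_1$ and $\big|R_i-b|X_{ij}|\big|\le5+\sigma$.
3. Put $j$ in $J$ if, for some $b\in\mathcal B$, at least $m$ rows are $(j,b)$-matches.

Algorithm 3 finds a vanishing fraction of the support, and its output may consist almost entirely of irrelevant columns. At sample sizes near $s^2$, it is enough that $J$ contain $\ell$ relevant columns with $|J|\ll\ell^2$. One of the $m$ matches is spent on fitting the unknown amplitude $|\beta_j^*|$, which explains the factor $m-1$ in (1.4).

### 3.1 Theoretical Guarantees

Our target is the bound
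$$\min_\pm\|\widehat\beta\pm\beta^*\|_2\le C\sqrt{s\log d/n}.\tag{3.2}$$

**Proposition 3.1.** In an MPR model, fix $J$ and suppose that one of the following holds with a large enough $C$:

(a) $n\|\beta^*\|_\infty^2\ge Cs\log d$;

(b) $n\|\beta^*_J\|_2^2\ge Cs\log d$ and $n\|\beta_J^*\|_2^4\ge C(|J|+\log d)$.

Then Algorithm 1 satisfies (3.2) with probability $1-O(d^{-1})$.

**Theorem 3.2.** Consider any MPR model with a regular design. If
$$n\ge C\,\frac{s^2\log d}{M(s)},$$
then Algorithm 2 followed by Algorithm 1 satisfies (3.2) with probability $1-O(d^{-1})$. The procedure uses $p,\kappa,K$, but neither $s$ nor the link.

For tail index $\nu$, this sample size has order $s^{\nu/2}\log d$ if $\nu<4$, order $s^2\log d/\log s$ if $\nu=4$, and order $s^2\log d$ if $\nu>4$. For the standardized version of the density proportional to $(1+x^2)^{-3/2}\log^{-2}(e+x^2)$, it is only $s\log^2s\,\log d$.

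**Theorem 3.3.** Consider one of the models (2.3)–(2.5), with a regular design of tail index $\nu\in(2,6)$. Let $d=\lfloor s^\delta\rfloor$ with $2<\delta<\delta_*(\nu)$. There are $c>0$ and a polynomial-time estimator that satisfies (3.2) with probability $1-o(1)$ whenever $n\ge s^{2-c}$. The $o(1)$ term is uniform over $s$-sparse unit vectors as $s\to\infty$. The estimator uses $p$, $s$, $\sigma$ and the choice of model.

## 4 Lower Bounds

Fix a unit vector $b\in\mathbb R^s$. Form $\beta^*$ by placing its entries in distinct uniformly random positions. Let $P$ be the resulting law of $(\mathbf Y,\mathbf X)$ for $n$ observations. Let $Q$ have the same marginals, with $\mathbf Y$ independent of $\mathbf X$.

**Definition 4.1.** A statistic has *column degree* at most $k$ if
$$F=\sum_{|U|\le k}F_U(\mathbf Y,\mathbf X_U),\qquad F_U\in L^2(Q).$$
A sequence of models is *$k$-hard* if, for some choice of $b$, uniformly over such $F\in L^2(P)$,
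$$|\mathbb E_PF-\mathbb E_QF|\le o(1)\big(\sqrt{\mathrm{Var}_PF}+\sqrt{\mathrm{Var}_QF}\big).$$

This is the usual failure of weak separation [17, 18]. The class contains every polynomial of degree $k$ in $\mathbf X$ with square-integrable terms, whose coefficients may depend arbitrarily on $\mathbf Y$. It also allows arbitrary preprocessing of each column together with $\mathbf Y$, as in Algorithms 2 and 3.

**Theorem 4.2.** Let the design be regular and $Y=h(|Z|)+\varepsilon$, where $h$ is bounded and measurable and $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. For each $\alpha>0$ there is $c>0$ such that the model is $k$-hard as $d\to\infty$, provided that
$$s\le d^{1/2-\alpha},\qquad1\le k\le s/2,\qquad n\le c\,\frac{s^2\log d}{M(s)+k}.$$

By Proposition 2.3, the choice $h=\arctan$ gives an MPR model. So Theorem 4.2 matches Theorem 3.2, including the factor $\log d$. For tail index $\nu<4$ the transition is abrupt: at a constant factor below the sufficient sample size, even column degree $s^{2-\nu/2}$ fails.

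Call a link *even* if the law of $f(z,\varepsilon)$ depends only on $|z|$. This covers (2.3)–(2.5), with or without noise.

**Theorem 4.3.** Let the design be regular with tail index $\nu>4$, let the link be even, and let $d=\lfloor s^\delta\rfloor$ with $\delta>\delta_*(\nu)$. The following hold as $s\to\infty$.

(i) For each $\alpha>0$ there is $c>0$ such that the model is $\lfloor s^c\rfloor$-hard whenever $n\le s^{2-\alpha}$.

(ii) If $2/(\nu-4)$ is not an integer, there is $c>0$ such that the model is $k$-hard whenever $1\le k\le s^c$ and $n\le cs^2\log d/k$.

**Remark 4.4.** In an MPR model, estimation is at least as hard as this testing problem. Given an estimator with error at most $1/2$, evaluate $\widehat\beta^\top\widehat\Sigma\widehat\beta$ on $C\log d$ fresh observations. By (C.1) below, with high probability this exceeds $c_0/2$ under $P$ and is below $c_0/4$ under $Q$.

The obstruction is also not a lack of information. By (C.1) and a net argument, maximizing $v^\top\widehat\Sigma v$ over $s$-sparse unit vectors distinguishes $P$ from $Q$ once $n\ge Cs\log d$.

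## 5 Discussion

Two moment thresholds govern the quadratic barrier for regular designs. Over the whole MPR class, the deciding moment is the fourth. For models (2.3)–(2.5), the critical tail index is six when $2<\delta<3$ and decreases to four as $\delta\to\infty$. The boundary jumps because a column contains an integer number of large entries.

The lower bounds are proved for statistics of low column degree. They are evidence, not proof, of hardness for all efficient algorithms, and we do not settle the Gaussian conjecture of [1] in that generality. We also leave open the case $\delta=\delta_*$, the best exponent $c$ in Theorem 3.3, and adaptation to an unknown design density.

## A Auxiliary Results

In the appendices we write $\beta$ for $\beta^*$. Besides Bernstein's inequalities, we use four standard facts.

**(F1)** A convolution of symmetric unimodal laws is symmetric and unimodal (Wintner's theorem).

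**(F2)** Let $W_j$ be independent and centered, with $|W_j|\le B$ and total variance at most one. Bennett's inequality gives $\mathbb P(\sum_jW_j\ge x)\le(e/(xB))^{x/B}$ for $x>0$.

**(F3)** Non-decreasing functions of distinct coordinates of a multinomial vector have non-positive covariance [20].

**(F4)** The divergence $\chi^2(\cdot\|\cdot)$ is jointly convex and does not increase under Markov kernels.

## B Preliminary Proofs

Throughout this appendix the design is regular, $\frac12\le\|a\|_2\le1$, and $W=a^\top X$ has density $g$. Put $u=a/\|a\|_2^2$ and $\zeta=u^\top\xi$. The $\xi_j$ are independent, centered and sub-Gaussian, so $\|\zeta\|_{\psi_2}\le C$.

**Lemma B.1.** Let $\varphi$ be measurable with $|\varphi|\le1$, and let $G(t)=\mathbb E\varphi(W+t)$. Then $G\in C^3$, its first three derivatives are bounded by $C$, and
$$\mathbb E[\varphi(W)H(X)]=G''(0)\,aa^\top.$$
Moreover, $g$ is even, absolutely continuous, non-increasing on $[0,\infty)$, and bounded by $C$.

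*Proof.* The product density $p_d$ has integrable derivatives up to order three. We may therefore differentiate
$$G(a^\top v)=\int\varphi(a^\top x)\,p_d(x-v)\,dx$$
three times in $v$. Since $\nabla^2p_d=Hp_d$, the Hessian at zero gives the identity. The derivatives of $p_d$ of order at most three in direction $u$ are bounded by $C(1+|\zeta|^3)p_d$, which bounds the derivatives of $G$.

Taking $\varphi$ to be the indicator of a half-line bounds $g$. Its shape follows from (F1). It is absolutely continuous because it is a convolution with a rescaled copy of $p$. ∎

*Proof of Proposition 2.3.* Take $a=\beta$. We have $G'(t)=\int\varphi'(z)g(z-t)\,dz$, so
$$c_0=G''(0)=2\int_0^\infty\varphi'(z)|g'(z)|\,dz.$$
Since $g\le C$ and $\mathbb EZ^2=1$, there is a constant $z_0\in(0,2)$ with $\mathbb P(z_0\le|Z|\le2)\ge\frac12$. Monotonicity gives $g(z_0)\ge\frac18$ and $g(8)\le\frac1{16}$. Hence $c_0\ge\frac18\min_{[z_0,8]}\varphi'$. ∎

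**Lemma B.2.** If the design has tail index $\nu$, then for every $A\ge1$ and all $y$,
$$c\|a\|_\nu^\nu\langle y\rangle^{-1-\nu}\le g(y)\le C_A\big(\|a\|_\nu^\nu\langle y\rangle^{-1-\nu}+\langle y\rangle^{-A}\big).$$

*Proof.* By symmetry, boundedness and monotonicity, it suffices to treat $y\ge5$. Sums below run over $j$ with $a_j\neq0$.

For the upper bound, use $g(y)\le\mathbb P(y-1\le W\le y)$. Conditioning on the other summands, the event $|a_jX_j|>y/A$ contributes at most
$$\sup_{|t|>y/A}|a_j|^{-1}p(t/a_j)\le C_A|a_j|^\nu y^{-1-\nu}.$$
If no summand exceeds $y/A$, apply (F2) to the truncated summands with $x=y/2$. This contribution is at most $(2eA/y^2)^{A/2}$.

For the lower bound, let
$$B_j=\{|W-a_jX_j|\le2\}\cap\{|a_lX_l|\le2\text{ for all }l\ne j\}.$$
This event is independent of $X_j$, and has probability at least $\frac12$ by Chebyshev's inequality. On $\{W>4\}$ it forces $a_jX_j>2$, so the $B_j$ are disjoint there. Therefore
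$$g(y)\ge\tfrac12\sum_j\inf_{|t-y|\le2}|a_j|^{-1}p(t/a_j)\ge c\|a\|_\nu^\nu\,y^{-1-\nu}.\qquad∎$$

**Lemma B.3.** Let $q_w$ be the density of $|W+w|$. For $|w|,|w'|\le1$,
$$\chi^2(q_w\|q_{w'})\le C(w^4+w'^4).$$

*Proof.* Put $L_w(x)=p_d(x-wu)/p_d(x)$ and $\bar L_w=(L_w+L_{-w})/2$. Since $q_w=q_{-w}$, the law $q_w$ is the image of $\bar L_wp_d$ under $x\mapsto|a^\top x|$.

Boundedness of $V''$ gives $|\log L_w-w\zeta|\le Cw^2$. Hence
$$e^{-Cw^2}\cosh(w\zeta)\le\bar L_w\le e^{Cw^2}\cosh(w\zeta).$$
It follows that $\bar L_{w'}\ge c$ and $|\bar L_w-1|\le Cw^2\cosh\zeta$. By (F4), the divergence is at most $\mathbb E[(\bar L_w-\bar L_{w'})^2/\bar L_{w'}]\le C(w^4+w'^4)$. ∎

## C Proofs for Estimation

*Proof of Proposition 3.1.* We have $|Y|\le1$ and $c_0\ge c$. For fixed unit vectors $u,v$, (2.1) gives $\|Yu^\top Hv\|_{\psi_1}\le C$. By Lemma B.1 and Bernstein's inequality, for $0<x\le n$,
$$\mathbb P\Big(\big|u^\top(\widehat\Sigma_r-c_0\beta\beta^\top)v\big|>C\sqrt{x/n}\Big)\le2e^{-x}.\tag{C.1}$$
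We apply this to each block conditionally on the earlier ones. The events below fail with total probability $O(d^{-1})$.

We first find a pilot $v_j$ with $n(v_j^\top\beta)^2\ge Cs\log d$. Under (a), a coordinate vector works. Under (b), (C.1) and a $\frac14$-net of the unit sphere of $\mathbb R^J$ give
$$\|(\widehat\Sigma_1)_{JJ}-c_0\beta_J\beta_J^\top\|_{\rm op}\le C\sqrt{(|J|+\log d)/n}\le c_0\|\beta_J\|_2^2/4.$$
So $(v_0^\top\beta)^2\ge\|\beta_J\|_2^2/2$, and $v_0$ works.

By a union bound, $\|\widehat\Sigma_2v-c_0(v^\top\beta)\beta\|_\infty\le\lambda$ for every pilot $v$. The soft-thresholded vector is then supported on $S$ and lies within $2\lambda\sqrt s$ of $c_0(v^\top\beta)\beta$. After normalization,
$$\min_\pm\|\mathcal T(\widehat\Sigma_2v)\pm\beta\|_2\le\frac{4\lambda\sqrt s}{c_0|v^\top\beta|}.\tag{C.2}$$
Thus some $u_j$ has $(u_j^\top\beta)^2\ge\frac34$. By (C.1) for block 3, $(\widehat u^\top\beta)^2\ge\frac34-2\lambda/c_0\ge\frac14$. Applying (C.2) to block 4 with $v=\widehat u$ proves (3.2). ∎

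In the next two proofs, let $S_0=\{j:\beta_j^2\ge1/(2s)\}$. Then $\|\beta_{S_0}\|_2^2\ge\frac12$.

*Proof of Theorem 3.2.* Since $M(s)\le s\,\mathbb EX_1^2=s$, we have $n\ge Cs\log d$. Fix a small constant $t_0\le\frac12$. If $\|\beta\|_\infty>t_0$, Proposition 3.1(a) applies. Otherwise, by Proposition 3.1(b), it suffices to show that $S_0\subseteq J\subseteq S$.

The quantity $\mathsf v_T=\min_a\mathbb E[(X_1^2-a)^2;|X_1|\le T]$ is non-decreasing in $T$, and $\mathsf v_1>0$. Hence
$$\mathbb E[X_1^4;|X_1|\le T]\le\mathsf v_T+1\le C\mathsf v_T.$$
For large $T$, condition 3 of Definition 2.1 gives $\mathbb P(|X_1|>T)\le\mathbb P(T/2<|X_1|\le T)$. Consequently, for $1\le T\le\sqrt s$,
$$\mathsf v_T/T^4\ge c\,\mathbb E\min(X_1^4/T^4,1)\ge cM(s)/s^2.\tag{C.3}$$

The variable $Y\psi_T(X_j)$ is bounded by $T^2$ and has variance at most $\mathsf v_T$. By Bernstein's inequality, with probability $1-O(d^{-1})$ every screening statistic is within $\lambda_T$ of its mean. The mean is zero for $j\notin S$, so $J\subseteq S$.

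Now let $j\in S_0$. Choose a power of two $T$ with $t_0/2<|\beta_j|T\le t_0$, so that $1\le T\le\sqrt s$. Let $G_j(t)=\mathbb E\varphi(Z-\beta_jX_j+t)$. By Lemma B.1, $|G_j'''|\le C$ and $c_0=\mathbb EG_j''(\beta_jX_j)$. Thus $|G_j''(0)-c_0|\le Ct_0$.

The function $\psi_T$ is even and centered. It also satisfies $\mathbb E[X_1^2\psi_T]=\mathsf v_T$ and, by Cauchy–Schwarz, $\mathbb E[X_1^2|\psi_T|]\le C\mathsf v_T$. For small $t_0$, Taylor's theorem therefore gives
$$\mathbb E[Y\psi_T(X_j)]=\mathbb E[G_j(\beta_jX_j)\psi_T(X_j)]\ge\big(\tfrac12c_0-Ct_0\big)\beta_j^2\mathsf v_T\ge c\,\mathsf v_T/T^2.$$
This exceeds $2\lambda_T$ once $n\mathsf v_T/T^4\ge C\log d$, which holds by (C.3). So $j\in J$. ∎

*Proof of Theorem 3.3.* For $\nu<4$, apply Theorem 3.2 to $\arctan Y$. Now let $\nu\ge4$ and put $\rho=\nu/2-2$. Choose $m\ge1$ and $\tau>0$ such that
$$\alpha_1:=1-m\rho-m\nu\tau>0,\qquad\alpha_2:=2+m+(m-1)\tau-\delta>0.$$
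For $\nu>4$, take $m$ from (1.4) and $\tau$ slightly below $(1-m\rho)/(m\nu)$. For $\nu=4$, take $m>\delta$ and $\tau$ small.

Fix a small $\eta>0$, assume $n\ge n_0$, and run Algorithm 3 followed by Algorithm 1. Constants in $O(\eta)$ depend only on $m$ and $\nu$.

If $\|\beta\|_\infty\ge s^{\eta-1/2}$, Proposition 3.1(a) applies. Assume the contrary. Then
$$|S_0|\ge\tfrac12s^{1-2\eta},\qquad\|\beta\|_\nu^\nu\le\|\beta\|_\infty^{\nu-2}\le s^{-1-\rho+\nu\eta}.$$
Put $\mu=n_0x_1^{-\nu}\asymp s^{-\rho-\nu\tau-\eta}$, which tends to zero.

*Relevant columns.* For $j\in S_0$, let $A_{ij}$ be the event that

- $x_1\le|X_{ij}|\le2x_1$,
- $|X_{il}|<x_1$ for all $l\in S\setminus\{j\}$, and
- $|Z_i-\beta_jX_{ij}|\le2$ and $|\varepsilon_i|\le\sigma$.

The first condition is independent of the others, which jointly have probability bounded below. So $\mathbb P(A_{ij})\asymp x_1^{-\nu}$.

Choose $b\in\mathcal B$ within $1/x_1$ of $|\beta_j|$. By (3.1), $A_{ij}$ makes row $i$ a $(j,b)$-match. For fixed $i$ the events $A_{ij}$ are disjoint, so the counts $N_j=\sum_i1_{A_{ij}}$ are coordinates of a multinomial vector. Also $\mathbb P(N_j\ge m)\ge c\mu^m$.

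By (F3), the variance of $\sum_{j\in S_0}1\{N_j\ge m\}$ is at most its mean. That mean is at least $cs^{1-2\eta}\mu^m\ge s^{\alpha_1-O(\eta)}$. Chebyshev's inequality gives, with probability $1-o(1)$,
$$\|\beta_J\|_2^2\ge s^{\alpha_1-1-O(\eta)}.\tag{C.4}$$

*Size of $J$.* A selected column has $m$ entries of size at least $x_1$. Hence $\mathbb E|J\cap S|\le s(C\mu)^m\le Cs^{\alpha_1}$.

Next let $r\ge s^\tau/2$. The event $|\varepsilon|>\sigma\log s$ has superpolynomially small probability. Outside it, $|R-r|\le5+\sigma$ forces $|Z|$ to lie within $C\log s$ of $r$. Lemma B.2 with a large $A$ gives
$$\mathbb P(|R-r|\le5+\sigma)\le s^{-1-\rho-(1+\nu)\tau+O(\eta)}.$$
A column outside $S$ is independent of the responses, and any match has $b|X_{ij}|\ge s^\tau/2$. We take a union bound over columns, over at most $2s^{\tau+\eta}$ amplitudes, and over $m$-tuples of rows:
$$\mathbb E|J\setminus S|\le s^{\delta+\tau+O(\eta)}\big(\mu\,s^{-1-\rho-(1+\nu)\tau}\big)^m\le s^{2\alpha_1-\alpha_2+O(\eta)}.$$
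By Markov's inequality, with probability $1-o(1)$,
$$|J|\le s^{2\alpha_1-\min(\alpha_1,\alpha_2)+O(\eta)}.$$

On the other hand, (C.4) gives $n\|\beta_J\|_2^4\ge s^{2\alpha_1-O(\eta)}$ and $n\|\beta_J\|_2^2\ge s^{1+\alpha_1-O(\eta)}$. For small $\eta$, Proposition 3.1(b) applies. ∎

## D Proofs for the Lower Bounds

**Lemma D.1.** Let $\mathcal E$ be an event determined by $(\beta,\mathbf X_S)$, with $P(\mathcal E)\to1$. For $1\le|U|\le k$, suppose that the measure
$$B\mapsto P\big((\mathbf Y,\mathbf X_U)\in B,\ \mathcal E\mid U\subseteq S\big)$$
has a $Q$-density $\Lambda_U$ with $\mathbb E_Q\Lambda_U^2\le\theta^{|U|}$. If $\theta s^2/d\to0$, the model is $k$-hard.

*Proof.* Apply the Hoeffding decomposition in the columns to each term of $F$, conditionally on $\mathbf Y$. This writes $F=\sum_{|U|\le k}F^U$, with terms orthogonal in $L^2(Q)$. Each $F^U$ depends on $(\mathbf Y,\mathbf X_U)$ and integrates to zero in every column of $U$. The prior is finite, so the density assumption makes these identities valid, and the terms integrable, under $P(\cdot\mid\beta)$ on $\mathcal E$.

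If $U\not\subseteq S$, some column of $U$ is independent of $\mathcal E$, of $\mathbf Y$ and of the other columns. Then $\mathbb E_P[F^U1_{\mathcal E}\mid\beta]=0$. Hence, for $U\ne\emptyset$,
$$|\mathbb E_P[F^U1_{\mathcal E}]|\le(s/d)^{|U|}\theta^{|U|/2}\|F^U\|_{L^2(Q)}.$$
The law of $\mathbf Y$ is the same under $P$ and $Q$. Cauchy–Schwarz and $\binom dj\le d^j/j!$ now give
$$|\mathbb E_P[F1_{\mathcal E}]-\mathbb E_QF|\le\Big(\sqrt{P(\mathcal E^c)}+\sqrt{e^{\theta s^2/d}-1}\Big)\|F\|_{L^2(Q)}.$$
Center $F$ under $Q$. The claim follows from $P(\mathcal E)\,\mathbb E_PF=\mathbb E_P[F1_{\mathcal E}]-\mathrm{Cov}_P(F,1_{\mathcal E})$. ∎

*Proof of Theorem 4.2.* Take $b=s^{-1/2}(1,\dots,1)$, and let $\mathcal E$ be the whole space. Fix $U\subseteq S$ with $|U|=j\le k$. Put $w=\beta_U^\top X_U$, and let $w'$ be an independent copy. Let $r_w$ be the conditional law of $Y$ given $w$. Independence of the rows and (F4) give
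$$\mathbb E_Q\Lambda_U^2\le\big(1+\mathbb E\chi^2(r_w\|r_{w'})\big)^n.$$

Both $r_w$ and $r_{w'}$ are mixtures of normal laws with variance $\sigma^2$ and bounded means. By joint convexity their divergence is at most $e^{4\|h\|_\infty^2/\sigma^2}$. When $|w|,|w'|\le1$, Lemma B.3 with $a=\beta_{S\setminus U}$ and (F4) bound it by $C(w^4+w'^4)$. Therefore $\mathbb E\chi^2(r_w\|r_{w'})\le C\,\mathbb E\min(w^4,1)$.

Truncating the entries at $\sqrt s$ gives
$$\mathbb E\min(w^4,1)\le j\,\mathbb P(|X_1|>\sqrt s)+\frac{j\,\mathbb E[X_1^4;|X_1|\le\sqrt s]+3j^2}{s^2}=\frac{jM(s)+3j^2}{s^2}.$$
We may thus take $\theta=d^{Cc}$ in Lemma D.1. For small $c$, $\theta s^2/d\le d^{Cc-2\alpha}\to0$. ∎

*Proof of Theorem 4.3.* We fix a small $\eta>0$, and then a small $c<\min(\eta,1)$. In part (i) we also require $\nu\eta<\alpha$ and $c<\alpha$. In both parts we then have $k\le s^c$ and $nk\le cs^2\log d$ for large $s$.

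Put $\rho=\nu/2-2>0$, and let $m\ge0$ be the integer with $m\rho<1\le(m+1)\rho$. Choose the unit vector $b$ with $b_a\propto1+a/s$ for $a\in[s]$. The numbers $\sqrt s\,b_a$ lie in $[\frac12,2]$ and are at least $1/(2s)$ apart.

**Step 1: the conditioning event.** Call an entry $x$ *large* if $|x|>x_0:=s^{1/2-\eta}$, and call $t=|x|/x_0$ its *size*. The size has a sub-probability density on $(1,\infty)$ bounded by
$$Cx_0^{-\nu}t^{-1-\nu}.\tag{D.1}$$
For $1\le r\le m$, put $\tau_r=(1-r\rho)/\nu+(r+1)\eta\in(0,1)$. For a set $U$ of columns, let $\mathcal E_U$ be the event that

1. each row of $\mathbf X_U$ has at most one large entry;
2. each column of $\mathbf X_U$ has at most $m$ large entries;
3. in each column with $r\ge1$ large entries, the product of their sizes is at most $s^{\tau_r}$.

Set $\mathcal E=\mathcal E_S$. Note that $nx_0^{-\nu}\le s^{-\rho+\nu\eta}\log d$.

The first condition fails with probability at most $n(Csx_0^{-\nu})^2\le Cs^{4-\nu+2\nu\eta}\log d=o(1)$.

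The second fails with probability at most $s(Cnx_0^{-\nu})^{m+1}$. This is $o(1)$ if $(m+1)\rho>1$. If $(m+1)\rho=1$, then $2/(\nu-4)$ is an integer and we are in part (i). The bound is then $Cs^{-(m+1)(\alpha-\nu\eta)}=o(1)$.

By (D.1), the third fails for a given $r$ with probability at most
$$s\,(Cnx_0^{-\nu})^r\,s^{-\nu\tau_r}(\log s)^{r-1}\le s^{-\nu\eta+o(1)}.$$
Hence $P(\mathcal E)\to1$.

**Step 2: reduction to one row.** It suffices to bound $\mathbb E_Q\Lambda_U^2$ for $Y=|Z|$. Any other even link is obtained by applying a Markov kernel to the responses. This replaces $\Lambda_U$ by a conditional expectation, which cannot increase its second moment.

Fix $|U|=j\le k$ and condition on $U\subseteq S$. The vector $\gamma=\beta_U$ is then sampled without replacement from the entries of $b$. Let $g$ be the density of $Z$, which does not depend on the placement. Let $g_\gamma$ be the density of $Z-\gamma^\top X_U$. The likelihood ratio of one row is
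$$L_\gamma(x,y)=\frac{g_\gamma(y-\gamma^\top x)+g_\gamma(y+\gamma^\top x)}{2g(y)}.$$
Let $\gamma'$ be an independent copy of $\gamma$, and put $\mathcal K(x)=\mathbb E_Y[L_\gamma(x,Y)L_{\gamma'}(x,Y)]$. Since $\mathcal E\subseteq\mathcal E_U$,
$$\mathbb E_Q\Lambda_U^2\le\mathbb E_{\gamma,\gamma'}\mathbb E_{\mathbf X_U}\Big[1_{\mathcal E_U}\prod_{i=1}^n\mathcal K(X_{iU})\Big].\tag{D.2}$$
We have $\|\gamma\|_2^2\le4k/s=o(1)$, so Appendix B applies to $g_\gamma$. The entries of $x$ that are not large contribute at most $2ks^{-\eta}\le1$ to $|\gamma^\top x|$.

**Step 3: rows without a large entry.** Let $\mathcal O$ be the event that $X_U$ has no large entry. We claim that
$$\mathbb E[\mathcal K(X_U)1_{\mathcal O}]\le1+Cj^2/s^2.\tag{D.3}$$
Since $2L_\gamma L_{\gamma'}\le L_\gamma^2+L_{\gamma'}^2$, it suffices to treat $\gamma=\gamma'$.

Let $w,\tilde w$ be independent copies of $\gamma^\top X_U$ conditioned on $\mathcal O$. Let $q_w$ be the conditional density of $Y$ given $w$. The marginal density of $Y$ is at least $\mathbb P(\mathcal O)\,\mathbb Eq_{\tilde w}$. By convexity and Lemma B.3,
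$$\mathbb E[\mathcal K1_{\mathcal O}]\le\mathbb E\int\frac{q_w^2}{q_{\tilde w}}\le1+C\,\mathbb Ew^4.$$
Given $\mathcal O$, the entries are independent and symmetric with bounded fourth moments. So $\mathbb Ew^4\le Cj^2/s^2$, which proves (D.3).

**Step 4: rows with one large entry.** Put $a=(1+\nu)/2>1$. Lemma B.2 gives
$$g_\gamma(y),\ g_{\gamma'}(y)\le C\langle y\rangle^{-2a},\qquad g(y)\ge c's^{1-\nu/2}\langle y\rangle^{-2a}$$
for a constant $c'>0$. Using $\langle y\rangle\le\langle w\rangle\langle y-w\rangle$, we obtain for all real $w,w'$
$$\begin{aligned}\int\frac{g_\gamma(y-w)g_{\gamma'}(y-w')}{g(y)}\,dy&\le Cs^{\nu/2-1}\langle w\rangle^a\langle w'\rangle^a\int\frac{dy}{\langle y-w\rangle^a\langle y-w'\rangle^a}\\&\le Cs^{\nu/2-1}\frac{\langle w\rangle^a\langle w'\rangle^a}{\langle w-w'\rangle}.\end{aligned}$$
The last step holds because $a>1$ and one of $|y-w|,|y-w'|$ is at least $|w-w'|/2$.

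Suppose the only large entry of $x$ is $x_l$, with size $t$. Put $D_l=\sqrt s\,|\gamma_l-\gamma'_l|$. For $w=\pm\gamma^\top x$ and $w'=\pm\gamma'^\top x$, we have $\langle w\rangle,\langle w'\rangle\le4t$ and $|w-w'|\ge D_lts^{-\eta}-2$. Hence
$$\mathcal K(x)\le Cs^{\nu/2-1+\eta}\,\frac{t^{1+\nu}}{1+D_lt}.\tag{D.4}$$

**Step 5: summing over the large entries.** In (D.2), sum over the positions of the large entries. On $\mathcal E_U$ they occupy distinct rows, and each has at most $n$ possible rows. By (D.1) and (D.4), a large entry in column $l$ has total weight at most $\omega\,dt/(1+D_lt)$, where
$$\omega=Cn\,s^{-1+(\nu+1)\eta}\le s^{1+O(\eta)}.$$
Together with (D.3), this gives
$$\mathbb E_Q\Lambda_U^2\le e^{Cnj^2/s^2}\;\mathbb E_{\gamma,\gamma'}\prod_{l\in U}\Gamma(D_l),$$
where
$$\Gamma(D)=1+\sum_{r=1}^m\omega^r\int_{\substack{t_1,\dots,t_r\ge1\\t_1\cdots t_r\le s^{\tau_r}}}\ \prod_{i=1}^r\frac{dt_i}{1+Dt_i}.$$
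For $1\le t\le s$ we have $2(1+Dt)\ge1+(D+1/s)t\ge((D+1/s)t)^{1/r}$. On the domain of integration it follows that
$$\prod_{i=1}^r\frac{t_i}{1+Dt_i}\le\frac{2^r\,s^{(1-1/r)\tau_r}}{D+1/s}.$$
Integrating against $\prod_idt_i/t_i$ yields
$$\Gamma(D)\le1+\frac1{D+1/s}\sum_{r=1}^m(2\omega\log s)^r\,s^{(1-1/r)\tau_r}.$$

**Step 6: averaging over the amplitudes.** Fix $\gamma$ and reveal the coordinates of $\gamma'$ one at a time. Each is uniform on at least $s/2$ remaining entries of $b$. By their spacing, the conditional mean of $1/(D_l+1/s)$ is at most
$$\frac4s\sum_{i=0}^s\frac1{i/(2s)+1/s}\le C\log s.$$

For $m\ge1$, the exponent $r+(1-1/r)(1-r\rho)/\nu$ is largest at $r=m$, because its second term lies in $[0,\frac14)$. At $r=m$ it equals $\delta_*-2$. For $m=0$ we have $\Gamma\equiv1$ and $\delta_*=2$. In both cases,
$$\mathbb E_{\gamma,\gamma'}\prod_{l\in U}\Gamma(D_l)\le s^{(\delta_*-2+O(\eta))j},$$
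where the constant in $O(\eta)$ depends only on $\nu$.

Finally, $e^{Cnj^2/s^2}\le d^{Ccj}$. We may therefore take $\theta=s^{\delta_*-2+O(\eta)}d^{Cc}$ in Lemma D.1. Since $\delta>\delta_*$, small enough $\eta$ and $c$ give $\theta s^2/d\to0$. ∎
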